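# A short convergence proof for the general modulus-based synchronous multi-splitting method under a common scaling, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xue and Wang state that the general modulus-based synchronous multi-splitting (GMSM) method converges for linear complementarity problems of $H_+$-matrices when all splittings are H-splittings and the parameters satisfy an inequality involving one diagonal scaling per splitting. A $2\times2$ example shows that this is false as printed. We prove it when a single scaling serves all the splittings. The proof uses one entrywise identity, one row of a linear system and the contraction principle. The extra assumption can be met automatically for one splitting and for H-compatible splittings. For different scalings we give a sufficient condition for convergence, and show that enough local steps before averaging always restore convergence under the printed hypotheses.

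**Keywords**—linear complementarity problem; modulus-based method; multi-splitting; H-splitting; contraction

## I. INTRODUCTION

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z,r\in R^n$ with

$$r=Az+q\ge0,\qquad z\ge 0,\qquad z^Tr=0. \tag{1}$$

Inequalities between vectors or matrices, strict or not, are meant entrywise.

Problem (1) models equilibria, contact and free boundaries (see [2]). Bai [3] introduced modulus-based matrix splitting methods for it, and Bai and Zhang [4] gave parallel versions for H-compatible splittings. For a single splitting, Zhang and Ren [5] allowed H-splittings, and Li [6] allowed two diagonal parameter matrices. Further convergence proofs for the methods of [4] appear in [7, 8]. Xue and Wang [1] combined Li's method with multi-splitting. Their main result, [1, Theorem 3.1], asserts convergence for H-splittings under a parameter inequality in which the $k$th splitting has its own scaling matrix $D_k$.

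That statement cannot be proved at its printed strength, because it is false (Example 3.1). The last step of the proof in [1] treats the $D_k$ as if they were one matrix. In this paper we give a short proof of the theorem for $D_1=\dots=D_l$, with no other added assumption and with the whole parameter range of [1]. We also show that, for different $D_k$, the printed hypotheses still make each local iteration a contraction.

The closest earlier arguments are those of [1, 6], from which the method and the parameter inequality are taken. Our tools are classical. Inspecting a row where a vector is largest is the standard argument for diagonally dominant matrices, as in Varah [9], and it underlies Hu's estimate [10] used in [1]. Weighted maximum norms are standard for parallel iterations (see [11]). O'Leary and White [12] already observed, for linear systems, that convergent splittings can combine into a divergent multi-splitting. Repeating local steps to obtain convergence goes back to Bru, Elsner and Neumann [13]; see [14] for complementarity problems. The contribution here is the shortened argument, the counterexample to [1] and the corrections.

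Section II fixes notation and proves two elementary lemmas. Section III contains the theorem, the counterexample and two corollaries. Section IV concludes.

## II. PRELIMINARIES

For a square matrix $A=(a_{ij})$, write $|A|=(|a_{ij}|)$ and let $D_A$ be its diagonal part. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. Let $e=(1,\dots,1)^T$. For a vector $d>0$ put

$$\|x\|_d=\max_i |x_i|/d_i,\qquad\text{so that}\qquad |x|\le\|x\|_d\,d .$$

**Definition 2.1** A square matrix $A$ is called

(1) an M-matrix, if $a_{ij}\le0$ for $i\ne j$, $A$ is nonsingular and $A^{-1}\ge0$;

(2) an $H_+$-matrix, if $\langle A\rangle$ is an M-matrix and all $a_{ii}>0$;

(3) strictly diagonally dominant, if $\langle A\rangle e>0$.

A splitting $C=M-N$ is an H-splitting if $\langle M\rangle-|N|$ is an M-matrix. It is H-compatible if $\langle M\rangle-|N|=\langle C\rangle$.

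Throughout, $\Omega_1=\mathrm{diag}(\omega_i)$ and $\Omega_2=\mathrm{diag}(\omega_i')$ are positive diagonal matrices, and $C=A\Omega_1$. The first lemma is the usual modulus reformulation [3, 6].

**Lemma 2.1** The substitution $z=\Omega_1(|x|+x)$, $r=\Omega_2(|x|-x)$ is a bijection from the solutions of

$$\Omega_2(|x|-x)=C(|x|+x)+q \tag{2}$$

onto the solutions of (1).

*Proof.* The substitution maps $R^n$ bijectively onto the pairs $z,r\ge0$ with $z^Tr=0$, with inverse $x=\frac12(\Omega_1^{-1}z-\Omega_2^{-1}r)$. It turns (2) into $r=Az+q$. ∎

**Lemma 2.2** Let $C$ have positive diagonal, let $C=M-N$ be an H-splitting, and put $B=\langle M\rangle-|N|$. Then $B\le\langle C\rangle$, and both $B$ and $M$ have positive diagonal.

*Proof.* The first claim is the triangle inequality in each entry. The signs of $B$ and $B^{-1}$ give $1=(BB^{-1})_{ii}\le b_{ii}(B^{-1})_{ii}$, so $b_{ii}>0$. Thus $|m_{ii}|>|n_{ii}|$, and $m_{ii}$ has the sign of $m_{ii}-n_{ii}=c_{ii}>0$. ∎

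## III. THE GMSM METHOD AND ITS CONVERGENCE

**Definition 3.1** ([12]) A multi-splitting of $C$ consists of triples $(M_k,N_k,E_k)$, $k=1,\dots,l$, where $C=M_k-N_k$ are splittings and the $E_k$ are nonnegative diagonal matrices with sum $I$.

The local step of the $k$th processor is

$$F_k(x)=(\Omega_2+M_k)^{-1}\big[N_kx+(\Omega_2-C)|x|-q\big]. \tag{3}$$

**Method 3.1** (The GMSM method [1])

*Step 1.* Choose $x^{(0)}\in R^n$ and put $m=0$.

*Step 2.* Evaluate $F_1(x^{(m)}),\dots,F_l(x^{(m)})$ in parallel.

*Step 3.* Form $x^{(m+1)}=\sum_k E_kF_k(x^{(m)})$ and $z^{(m+1)}=\Omega_1(|x^{(m+1)}|+x^{(m+1)})$.

*Step 4.* Increase $m$ by one and repeat from Step 2.

Put $B_k=\langle M_k\rangle-|N_k|$. Call a positive diagonal matrix $D_k$ *admissible for $k$* if $B_kD_k$ is strictly diagonally dominant. For an H-splitting such matrices exist, for example $\mathrm{diag}(B_k^{-1}e)$. The parameter condition of [1] is

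$$\Omega_2e>D_A\Omega_1e-D_k^{-1}B_kD_ke . \tag{4}$$

It is imposed there "for any" admissible $D_k$, which may mean some or every. The theorem below needs only the weaker reading, and the counterexample satisfies the stronger one.

**Theorem 3.1** Let $A$ be an $H_+$-matrix, and let $(M_k,N_k,E_k)$, $k=1,\dots,l$, be a multi-splitting of $A\Omega_1$ into H-splittings. Suppose that for each $k$ some admissible $D_k$ satisfies (4), and put $d^{(k)}=D_ke$.

(a) Each $F_k$ is well defined and is a contraction in the norm $\|\cdot\|_{d^{(k)}}$, with a constant $\theta_k<1$. All the $F_k$ have the same fixed point $x^*$, and $z^*=\Omega_1(|x^*|+x^*)$ is the unique solution of LCP$(q,A)$.

(b) If $D_1=\dots=D_l$, then Method 3.1 gives $z^{(m)}\to z^*$ for every $x^{(0)}\in R^n$.

*Proof.* (a) Fix $k$ and drop it from the notation. Let $\Delta=\max(D_C-\Omega_2,0)$, taken entrywise. Since $B$ has positive diagonal, admissibility says $Bd>0$. Multiplied by $D_k$, (4) says $Bd>(D_C-\Omega_2)d$. Together they say exactly

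$$Bd>\Delta d. \tag{5}$$

Applying $|a-b|=a-b+2\max(b-a,0)$ on the diagonal gives the identity

$$|\Omega_2-C|=\Omega_2-\langle C\rangle+2\Delta . \tag{6}$$

Put $p=(\Omega_2+\langle M\rangle)d$ and $g=(|N|+|\Omega_2-C|)d\ge0$. By (6), $B\le\langle C\rangle$ and (5),

$$p-g=(B+\langle C\rangle-2\Delta)d\ \ge\ 2(B-\Delta)d>0 .$$

Hence $p>0$ and $\theta=\max_i g_i/p_i<1$.

For any $y\in R^n$, choose a row $i$ with $|y_i|=\|y\|_d\,d_i$. As $m_{ii}>0$,

$$\big|((\Omega_2+M)y)_i\big|\ \ge\ (\omega_i'+m_{ii})|y_i|-\sum_{j\ne i}|m_{ij}||y_j|\ \ge\ p_i\|y\|_d . \tag{7}$$

So $\Omega_2+M$ is nonsingular and $F$ is defined. For $y=F(u)-F(v)$ we have

$$|(\Omega_2+M)y|=\big|N(u-v)+(\Omega_2-C)(|u|-|v|)\big|\le\|u-v\|_d\,g ,$$

and (7) yields $\|F(u)-F(v)\|_d\le\theta\|u-v\|_d$.

By Banach's contraction principle, $F$ has exactly one fixed point. The equation $F(x)=x$ rearranges to (2), which does not involve $k$. Lemma 2.1 completes (a).

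(b) Let $d$ be the common vector and $\bar\theta=\max_k\theta_k<1$. Since $E_k\ge0$ and $\sum_kE_k=I$,

$$|x^{(m+1)}-x^*|\le\sum_kE_k\,|F_k(x^{(m)})-F_k(x^*)|\le\bar\theta\,\|x^{(m)}-x^*\|_d\,d .$$

Therefore $\|x^{(m)}-x^*\|_d\le\bar\theta^{\,m}\|x^{(0)}-x^*\|_d$, and $z^{(m)}\to z^*$. ∎

The assumption in (b) cannot simply be deleted.

**Example 3.1** Let $n=l=2$, $A=\Omega_1=\Omega_2=I$ and $q=0$, so that $z^*=0$. For $c>0$ take

$$N_1=\begin{pmatrix}0&c\\0&0\end{pmatrix},\quad N_2=\begin{pmatrix}0&0\\c&0\end{pmatrix},\quad M_k=I+N_k,\quad E_1=\mathrm{diag}(1,0),\quad E_2=\mathrm{diag}(0,1).$$

Since $N_k^2=0$, the matrix $B_k=I-2N_k$ has inverse $I+2N_k\ge0$. Both splittings are therefore H-splittings. Since $\Omega_2=D_A\Omega_1$, condition (4) reads $D_k^{-1}B_kD_ke>0$, which holds for *every* admissible $D_k$. All hypotheses of [1, Theorem 3.1] are met.

However, $F_k(x)=(2I+N_k)^{-1}N_kx=\frac12N_kx$, so

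$$x^{(m+1)}=\frac c2\begin{pmatrix}0&1\\1&0\end{pmatrix}x^{(m)} .$$

The method converges for all initial vectors exactly when $c<2$. For $c=4$ and $x^{(0)}=e$ it gives $z^{(m)}=2^{m+1}e$, which is unbounded. Equal weights do not help: $E_1=E_2=I/2$ with $c=8$ produces the same sequence.

**Remark:** 1. The faulty step in [1] is the equality of spectral radii

$$\rho\Big(\sum_kE_kT_k\Big)=\rho\Big(\sum_kE_kD_k^{-1}T_kD_k\Big),\qquad T_k=(\Omega_2+\langle M_k\rangle)^{-1}(|N_k|+|\Omega_2-C|).$$

It holds by similarity when the $D_k$ coincide. In Example 3.1, $T_k=N_k/2$, and $D_1=\mathrm{diag}(t,1)$, $D_2=\mathrm{diag}(1,t)$ are admissible for $t>2c$. The left side is then $c/2$ and the right side is $c/(2t)$.

2. The proof in [1] uses the bound $|H^{-1}|\le\langle H\rangle^{-1}$ for H-matrices, Hu's estimate, two cases for the size of $\Omega_2$, a spectral radius argument, and the solvability theorem for P-matrices. None of these is invoked above. Identity (6) treats all rows at once, whichever of $\omega_i'$ and $a_{ii}\omega_i$ is larger. Inequality (7) gives both invertibility and the contraction, and existence and uniqueness of $z^*$ follow from the contraction. This step-by-step comparison is with [1]; we have not made one with [6]–[8].

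3. A common scaling is sufficient but not necessary. In Example 3.1 it requires $d_1>2cd_2$ and $d_2>2cd_1$, which is possible only for $c<1/2$. Corollary 3.3 below covers the remaining range $1/2\le c<2$.

In the following cases the statement of [1] is true as printed.

**Corollary 3.2** Assume the hypotheses of Theorem 3.1, with possibly different $D_k$. If some index $j$ satisfies $B_j\le B_k$ for all $k$, then Method 3.1 converges to $z^*$ for every $x^{(0)}$. This applies when $l=1$, and when all the splittings are H-compatible.

*Proof.* By (5), $B_kd^{(j)}\ge B_jd^{(j)}>\Delta d^{(j)}$ for every $k$. So $D_j$ is admissible and satisfies (4) for every $k$, and Theorem 3.1(b) applies. For H-compatible splittings, all $B_k$ equal $\langle A\rangle\Omega_1$. ∎

In the H-compatible case with $\langle A\rangle\Omega_1$ strictly diagonally dominant, the choice $D_k=I$ turns (4) into $\omega_i'>\sum_{j\ne i}|a_{ij}|\omega_j$. This recovers [1, Corollary 3.2].

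The last result allows arbitrary $D_k$. Write $F_k^{s}$ for $F_k$ applied $s$ times.

**Corollary 3.3** Assume the hypotheses of Theorem 3.1, with possibly different $D_k$. Choose any vector $d>0$ and integers $s_k\ge1$. Put

$$\kappa_k=\|d\|_{d^{(k)}}\,\|d^{(k)}\|_d,\qquad \eta=\max_i\sum_k\kappa_k\theta_k^{s_k}(E_k)_{ii}.$$

If $\eta<1$, then the iteration $x^{(m+1)}=\sum_kE_kF_k^{s_k}(x^{(m)})$ converges to $x^*$ for every $x^{(0)}$, and so $z^{(m)}\to z^*$. The condition $\eta<1$ holds whenever all $s_k$ are large enough. For $s_1=\dots=s_l=1$ it is a sufficient condition for Method 3.1 itself.

*Proof.* Let $u=x^{(m)}-x^*$. We have $\|u\|_{d^{(k)}}\le\|u\|_d\|d\|_{d^{(k)}}$ and $d^{(k)}\le\|d^{(k)}\|_d\,d$. Theorem 3.1(a) then gives

$$|F_k^{s_k}(x^{(m)})-x^*|\le\theta_k^{s_k}\|u\|_{d^{(k)}}\,d^{(k)}\le\kappa_k\theta_k^{s_k}\|u\|_d\,d .$$

Multiplying by $E_k$ and summing gives $\|x^{(m+1)}-x^*\|_d\le\eta\|u\|_d$. Finally, $\theta_k^{s_k}\to0$ as $s_k\to\infty$. ∎

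In Example 3.1, take $d=e$, $s_k=1$, and $D_k$ as in Remark 1 with $t>\max(1,2c)$. Then $\kappa_k=t$ and $\theta_k=c/(2t-c)$, so $\eta=ct/(2t-c)$, which tends to $c/2$ as $t\to\infty$. The criterion therefore gives the exact convergence range $c<2$ for that family.

## IV. CONCLUSION

The convergence theorem of [1] fails as printed, already for $A=I$ of order two. It holds when one admissible scaling satisfies the parameter inequality for all the splittings, and its proof then reduces to the identity (6) and the one-row estimate (7). With different scalings, the printed hypotheses still make every local step a contraction. Convergence then follows if $\eta<1$, which can always be arranged by taking enough local steps before averaging.
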